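# Tight Bounds for Booking Limits under a Multinomial Logit Choice Model with Several Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked multinomial logit (spiked-MNL) model, the cheapest open fare class of each itinerary attracts extra demand. Cao, Kleywegt, and Wang proved that static booking limits are asymptotically optimal under this model. A product can, however, be the cheapest in several comparisons at once. We determine the fraction of the optimal revenue that booking limits can guarantee when the products are grouped in $d$ ways and each grouping has its own nonnegative spike. We assume time-homogeneous demand, no cancellations, and fluid scaling. If the groupings are nested, the worst-case fraction is exactly $1/d$. If they may cross and each has at most $G$ groups, it is $(1+o(1))\,G^{-(1-1/d)}$ for fixed $d\ge2$ as $G\to\infty$. Setting the limits $R$ times instead of once, for fixed $R$, multiplies the latter fraction by only $R^{1/d}$. Partitioned booking limits attain these guarantees, and the matching examples apply to every policy that reopens no product between resets. The examples use large spikes and give each product its own flight.

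*Key words:* network revenue management; booking limits; discrete choice model; worst-case analysis

## 1. Introduction

Airlines commonly control sales with booking limits. A product is offered from the start of the selling horizon and is closed when sales reach a preset number. Without cancellations or a reset of the limits, the assortment can only shrink. When customers choose among the open products, this restriction may be costly, because a product that the airline intends to sell later is already affecting demand for the others.

Cao et al. (2022) showed that the cost vanishes under fluid scaling for the spiked-MNL model. In their model, the cheapest open product of each itinerary has a raised attractiveness, so each product competes for one spike. As they note, the model originally proposed by Dai et al. (2014) has two spikes, one for the cheapest fare on a flight and one for the cheapest fully refundable fare.

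Other combinations are equally natural. A fare may be the lowest in its cabin, on its itinerary, or in the whole market, and these comparisons are *nested*. A flexible-date search may highlight the lowest fare for each departure date and for each return date, and these comparisons *cross*.

We ask how far the optimality of booking limits extends in this direction. It holds for any single grouping and fails with two, and we determine the worst-case loss. Our contributions are the following.

- With $d$ nested groupings, booking limits can always earn a fraction $1/d$ of the optimal revenue in the fluid limit. No policy that never reopens a product has a better guarantee, even when the choice model is a random utility model (Theorem 1). The case $d=1$ extends the theorem of Cao et al. to groups whose products use different flights.
- With $d\ge2$ arbitrary groupings of $G$ groups each, we construct instances in which a policy that sets its limits $R$ times earns at most a fraction $(R/G^{d-1})^{1/d}+\varepsilon$. Thus two spikes can already cost a factor $\sqrt G$. The fares in these instances are almost equal, and all spikes enter the utility through one common coefficient (Theorem 2(b)).
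- For fixed $d$ and $R$, we show that partitioned booking limits match this bound as $G\to\infty$, including its leading constant (Theorem 2(a)).

**Notation.** We write $[k]=\{1,\dots,k\}$, $[0]=\varnothing$, and $x^+=\max\{x,0\}$. The indicator of a condition is $\mathbb 1\{\cdot\}$.

## 2. Literature Review

Cooper (2002) proved that partitioned booking limits are asymptotically optimal under independent demand, and Jasin and Kumar (2013) studied the effect of recomputing them. Under customer choice, Talluri and van Ryzin (2004) showed that nested controls are optimal for a single flight only under conditions on the choice model. For networks, the standard benchmark is the choice-based deterministic linear program (CDLP) of Gallego et al. (2004) and Liu and van Ryzin (2008).

The CDLP has an optimal solution supported on a nested sequence of assortments under the MNL model (Gallego et al. 2015), the Markov chain model (Feldman and Topaloglu 2017), and the spiked-MNL model (Cao et al. 2022). The last of these papers is the closest to ours. We take from it the idea of using planned sales as limits and comparing random closing times with planned ones. Policies that may change the assortment freely can achieve constant regret under the MNL model (Li et al. 2026). The losses studied here are linear in the scale of the problem.

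Partitioned booking limits generate the same sales process as stockout-based substitution (Mahajan and van Ryzin 2001). For that setting, Feldman et al. (2026) obtain constant fractions of a fluid bound under general substitutable choice. Their problem has one inventory constraint, so their fluid solution mixes at most two assortments. Our unbounded gaps involve many resources.

There is also a parallel in scheduling. Requiring all $m$ machines of a flow shop to use the same job order can increase the makespan by a factor of order $\sqrt m$ (Potts et al. 1991), and this is tight (Nagarajan and Sviridenko 2009). In our problem the order is imposed by the fares, a job occupies $d$ machines simultaneously, and jobs may be dropped. We do not use those results. The random utility model in Theorem 1 is built from consider-then-choose customers of the kind studied by Aouad et al. (2021), and the representation of logit choice by competing exponential clocks is standard. We are not aware of earlier worst-case bounds for booking limits with more than one spike.

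## 3. Model Formulation

Each flight $f\in\mathcal F$ has an integer capacity $c_f\ge1$. The set of products is $\mathcal J=[n]$. Product $j$ uses $a_f^j\in\{0,1\}$ seats on flight $f$ and has fare $r_j$, where $0<r_1\le\dots\le r_n$. We say that $i$ is *cheaper* than $j$ if $i<j$.

Customers arrive during $[0,1]$ according to a Poisson process with rate $\lambda>0$. A customer who is offered $S\subset\mathcal J$ buys $j\in S$ with probability $P_{j:S}$, and we set $P_{j:S}=0$ for $j\notin S$. There are no cancellations. A policy uses the history before time $t$ to choose an assortment $S(t)$ of products for which seats remain.

In the *$\theta$-scaled problem*, $\theta=1,2,\dots$, the arrival rate and all capacities are multiplied by $\theta$, and $Z^\theta$ denotes the revenue. We work with one market; Remark 1 covers several markets.

## 4. The Spiked-MNL Model with Several Spikes

There are $d$ partitions of $\mathcal J$, called *layers*, whose members are called *groups*. Groups of different layers are regarded as distinct even if they contain the same products. Let $B_a(j)$ be the group of layer $a$ that contains $j$. The set of spikes that $j\in S$ receives is
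$$I(j,S):=\{a\in[d]: j=\min(S\cap B_a(j))\}.$$
Product $j$ has attractiveness $w_j(I)$ when it receives the spikes $I$, and the no-purchase alternative has attractiveness $v_0>0$. For $j\in S$,
$$P_{j:S}=\frac{w_j(I(j,S))}{v_0+W(S)},\qquad W(S):=\sum_{i\in S}w_i(I(i,S)).$$
The following assumption holds throughout.

**Assumption 1.** *Spikes are nonnegative: $0<w_j(I)\le w_j(I')$ whenever $I\subset I'\subset[d]$.*

The model of Cao et al. (2022) has $d=1$, with the itineraries as groups.

**Definition 1.** The layers are *nested* if $B_a(j)\subset B_{a+1}(j)$ for all $j$ and all $a<d$. The spikes are *additive* if there are $v_j>0$ and $u_{ja}\ge0$ such that $w_j(I(j,S))=v_j+\sum_{a\in I(j,S)}u_{ja}$ whenever $j\in S$. The model has a *common spike factor* $\kappa\ge1$ if $w_j(I)=v_j\kappa^{|I|}$.

Nested layers always give additive spikes. Indeed, each $I(j,S)$ then has the form $[\ell]$, so we can take $v_j=w_j(\varnothing)$ and $u_{ja}=w_j([a])-w_j([a-1])$. A common spike factor arises when the utility of an MNL model contains $d$ "cheapest in its group" indicators, each with coefficient $\log\kappa$.

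## 5. Deterministic Approximation and Booking Limit Controls

### 5.1. Choice-Based Deterministic Linear Program

Let $\alpha(S)$ be the time for which $S$ is offered, with $S=\varnothing$ allowed. The CDLP is
$$z:=\max_{\alpha\ge0}\Big\{\sum_j r_jX_j:\ X_j=\lambda\sum_S\alpha(S)P_{j:S},\ \ \sum_S\alpha(S)=1,\ \ \sum_ja_f^jX_j\le c_f\ \ \forall f\Big\}.\tag{1}$$
The optimal expected revenue of the $\theta$-scaled problem is at most $\theta z$, and its ratio to $\theta z$ tends to one (Liu and van Ryzin 2008). In the limit, fractions of $z$ are therefore fractions of the optimal revenue.

### 5.2. Policies with a Limited Number of Rounds

**Definition 2.** A policy is an *$R$-round policy* if, on every sample path, $[0,1]$ can be divided into at most $R$ intervals within each of which the assortment only shrinks. For a given instance, let
$$\rho_R:=\limsup_{\theta\to\infty}\ \sup_{R\text{-round policies}}\frac{\mathsf E[Z^\theta]}{\theta z}.$$

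Partitioned limits, standard nesting, and theft nesting all give one-round policies, whatever the values of the limits. Recomputing the limits $R-1$ times, at arbitrary history-dependent moments, gives an $R$-round policy.

Our guarantees use a simple subclass. An *$R$-round partitioned policy* is specified by vectors $b^1,\dots,b^R\in\mathbb R_+^n$. In round $h$, product $j$ is open until it has sold $\lfloor\theta b_j^h\rfloor$ units in that round. The next round begins when all products are closed. For $R=1$ this is the usual partitioned booking limit policy.

The spike pattern of Dai et al. (2014) can already cause a loss on one flight.

**Example 1.** A flight of capacity 1 has three products with fares $1,Q,Q^2$, where $Q$ is large. Products 2 and 3 are refundable. Layer 1 has groups $\{1\}$ and $\{2,3\}$, and layer 2 has the single group $\{1,2,3\}$. Let $\lambda=v_0=Q$ and $w_1\equiv2$. Let $w_2(I)=2/Q$ if $2\in I$, let $w_3(I)=Q^{-2}$ if $1\in I$, and let all remaining values be $Q^{-3}$.

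As $Q\to\infty$, product 1 earns revenue at rate 2 while open. Product 2 earns at rate 2, but only when product 1 is closed. Product 3 earns at rate 1, but only when product 2 is closed. Offering $\{1,3\}$ and $\{2\}$ for half of the horizon each uses $1+o(1)$ seats, so $z\ge5/2-o(1)$.

By inequality (EC.1) in the appendix, the limiting revenue of a one-round policy is, up to $o(1)$, at most the maximum over closing times $\tau_1,\tau_2\in[0,1]$ of
$$\min\{1,2\tau_1\}+2(\tau_2-\tau_1)^++(1-\tau_2).$$
This is at most 2 if $\tau_2\le\tau_1$, and at most $1+\tau_2\le2$ otherwise. Hence $\rho_1\le4/5+o(1)$.

## 6. Worst-Case Performance of Booking Limits

### 6.1. Nested Layers

**Theorem 1.** *Let $d\ge1$.*

*(a) If the spikes are additive, and in particular if the layers are nested, then some partitioned booking limit policy satisfies $\lim_{\theta\to\infty}\mathsf E[Z^\theta]/\theta\ge z/d$.*

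*(b) For every $\varepsilon>0$, there is an instance with $d$ nested layers such that $\rho_1\le1/d+\varepsilon$. Its choice model is a random utility model.*

The proof is in Appendix B. The policy in part (a) plans for the spikes of one layer and ignores the others, and part (b) shows that nothing better is possible in the worst case. Spiked-MNL models can violate regularity (Cao et al. 2022), but random utility models cannot, so such violations are not the cause of the loss.

### 6.2. Crossing Layers

Our main result shows that the loss is much larger when layers cross and spikes reinforce one another.

**Theorem 2.** *Let $d\ge2$ and $R\ge1$.*

*(a) If each layer has at most $G$ groups, then some $R$-round partitioned policy satisfies*
$$\lim_{\theta\to\infty}\frac{\mathsf E[Z^\theta]}{\theta z}\ \ge\ (1-o(1))\Big(\frac{R}{G^{d-1}}\Big)^{1/d}.$$
*The term $o(1)$ depends only on $d$, $R$, and $G$, and tends to zero as $G\to\infty$ with $d$ and $R$ fixed.*

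*(b) For every $G\ge1$ and $\varepsilon>0$, there is an instance with $G$ groups in each layer such that*
$$\rho_R\ \le\ \Big(\frac{R}{G^{d-1}}\Big)^{1/d}+\varepsilon.$$
*It has a common spike factor, equal values $v_j$, equal capacities, and fares in $[1,1+\varepsilon]$.*

By part (b), guaranteeing a fraction $\phi$ of the optimal revenue requires at least $\phi^dG^{d-1}$ rounds.

The proof is in Appendix C. We describe the idea for $d=2$ and $R=1$, calling the groups of the two layers rows and columns. In the example, a product sells at a significant rate only while it is the cheapest in both its row and its column. The CDLP sells almost all capacity by offering perfect matchings between rows and columns, one after another.

A one-round policy must instead let the products of each group take their turns in fare order. We arrange the fares row by row, with each row passing through all columns many times. A row that uses a fraction $\phi$ of the columns then sells a fraction $\phi$ of its capacity in time $\phi$, and it ties up those $\phi G$ columns throughout. Only $1/\phi$ rows can sell at once, so the $G$ rows need time $G\phi^2$. This suggests $\phi\le G^{-1/2}$, and Lemma EC.3 proves the corresponding bound for arbitrary schedules.

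For the guarantee, we color the groups at random and keep only the products whose groups all have the same color. Different colors then sell in parallel.

**Remark 1.** The limits that we construct never exceed the CDLP sales, and separate markets do not interact under partitioned limits. Theorem 1(a), and Theorem 2(a) with $R=1$, therefore also hold for several disjoint markets that share flights, provided that each group lies within one market. One applies the construction to each market separately.

## 7. Conclusion

Booking limits are asymptotically optimal for any single layer of nonnegative cheapest-fare spikes. With $d$ nested layers their worst-case loss is a factor $d$. With a fixed number $d\ge2$ of crossing layers of at most $G$ groups, it is a factor $(1+o(1))G^{1-1/d}$. In both constructions, a near-optimal plan offers each product during a single time interval, so the loss comes from having to open products before their turn.

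The extremal instances use large spikes, a large no-purchase attractiveness, and one flight per product. Example 1 shows that a loss remains when products share seats. We leave open the sharp bounds when the spike sizes are bounded, and when one layer consists of itineraries with several fare classes and $G$ also bounds the number of flights.

## Appendix A: Reduction to Deterministic Problems

### A.1. Sales That Booking Limits Can Attain

Fix an optimal solution $\alpha$ of (1), with sales $X$. Define
$$s:=\sum_S\frac{\lambda\alpha(S)}{v_0+W(S)},\qquad \mu(S):=\frac{\lambda\alpha(S)}{s\,(v_0+W(S))}.$$
Then $\mu$ is a probability distribution on assortments, and
$$X_j=s\sum_{S\ni j}\mu(S)\,w_j(I(j,S)),\qquad sv_0+\sum_jX_j=\lambda.$$
For a vector $\tau\in\mathbb R_+^n$ of closing times, let
$$S_\tau(t):=\{j:\tau_j>t\},\qquad D_j(\tau):=\int_0^{\tau_j}w_j\big(I(j,S_\tau(t))\big)\,dt.$$

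**Lemma EC.1.** *Let $\tau^1,\dots,\tau^R\in[0,1/R]^n$. Suppose that $0\le b_j^h\le sD_j(\tau^h)$ for all $j,h$, and that $\sum_hb_j^h\le X_j$ for all $j$. Then the $R$-round partitioned policy with these limits is feasible, and $\mathsf E[Z^\theta]/\theta\to\sum_{h,j}r_jb_j^h$.*

*Proof.* Feasibility follows from the capacity constraints in (1).

The policy depends only on the sequence of customer choices, so we may generate this sequence in an artificial time, independently of the arrival times. Let no-purchases occur according to a Poisson process with rate $\theta sv_0$. Let $Y_j^h$ be further independent unit-rate Poisson processes. With time measured from the start of round $h$, let the sales of $j$ in that round up to time $t$ be
$$Y_j^h\Big(\theta s\int_0^t\mathbb 1\{j\in S(u)\}\,w_j(I(j,S(u)))\,du\Big).$$
When $S$ is open, the next event is a sale of $j$ with probability $P_{j:S}$. The sequence of events therefore has the law of the sequence of choices.

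Fix $\delta>0$. By the law of large numbers, with probability tending to one,
$$Y_j^h\big(\theta(b_j^h+\delta s\,w_j(\varnothing))\big)\ge\theta b_j^h\quad\text{for all }j,h.$$
On this event we claim that $j$ is closed by time $\tau_j^h+\delta$ of round $h$. We use induction on $j$. Suppose that the claim holds for all cheaper products and that $j$ is still open at time $\tau_j^h+\delta$. For $\delta\le t<\tau_j^h+\delta$, every cheaper product that is open at time $t$ belongs to $S_{\tau^h}(t-\delta)$. Hence
$$I(j,S(t))\supset I\big(j,S_{\tau^h}(t-\delta)\big).$$
By Assumption 1, the argument of $Y_j^h$ at time $\tau_j^h+\delta$ is at least $\theta s(\delta w_j(\varnothing)+D_j(\tau^h))$. Thus $j$ has reached its limit, a contradiction.

All rounds therefore end by artificial time $1+R\delta$ with probability tending to one. Let $N^\theta$ be the number of customers needed to complete them. Counting sales and no-purchases shows that, with probability tending to one,
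$$N^\theta/\theta\le\sum_jX_j+sv_0(1+R\delta)+\delta=\lambda+(1+Rsv_0)\delta.$$
The actual number $A^\theta$ of customers satisfies $A^\theta/\theta\to\lambda$ in probability. At most $\min\{(N^\theta-A^\theta)^+,\theta\lambda\}$ units of the limits remain unsold. Since $\delta$ is arbitrary, this quantity divided by $\theta$ tends to zero in probability. It is bounded, so it also tends to zero in expectation. $\square$

### A.2. Schedules

Suppose that each product $j$ is given a set $I_j\subset[d]$ of *required spikes* and a *duration* $p_j\ge0$. We say that $i$ *blocks* $j$ if $i<j$ and $i\in B_a(j)$ for some $a\in I_j$. Thus $j\in S$ receives all its required spikes exactly when $S$ contains no product that blocks it.

**Definition EC.1.** A *schedule of length $t$* declares some products *active* and assigns to each active $j$ a subinterval of $[0,t]$ of length $y_j\in(0,p_j]$. If an active $i$ blocks an active $j$, then the interval of $i$ must end no later than the interval of $j$ begins. For inactive products, $y_j=0$.

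Given a schedule, let $\tau_j$ be the right endpoint of the interval of $j$, with $\tau_j=0$ if $j$ is inactive. Then $D_j(\tau)\ge y_jw_j(I_j)$, so Lemma EC.1 converts schedules into booking limits.

For the converse direction, consider any policy. Let $N_j$ be its sales of $j$, and let $\Lambda_j:=\theta\lambda\int_0^1P_{j:S(t)}\,dt$ be the compensator of these sales. Then $\mathsf E[(N_j-\Lambda_j)^2]=\mathsf E[\Lambda_j]\le\theta\lambda$. If $j$ uses a flight of capacity $c$, then $N_j\le\min\{\theta c,\Lambda_j\}+|N_j-\Lambda_j|$, and so
$$\mathsf E[N_j]\le\mathsf E[\min\{\theta c,\Lambda_j\}]+\sqrt{\theta\lambda}.\tag{EC.1}$$

A *complete plan* is a partition of $\mathcal J$ into assortments, with positive offering times that sum to one, such that each product $j$ is offered for time exactly $p_j$ and receives its required spikes in its assortment. Let $U_R$ be the supremum of $\sum_{h=1}^R\sum_jy_j^h/p_j$ over all $R$-tuples of schedules whose lengths sum to one.

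**Lemma EC.2.** *Suppose that a complete plan exists and that each product $j$ uses only its own flight, of capacity $c_j$. Suppose that for some $\eta\in(0,1)$,*
$$|r_jc_j-1|\le\eta,\qquad\Big|\frac{\lambda P_{j:S}}{c_j}-\frac{\mathbb 1\{I(j,S)\supset I_j\}}{p_j}\Big|\le\eta\qquad\text{for all }S\text{ and }j\in S.\tag{EC.2}$$
*Then*
$$\rho_R\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\Big(\frac{U_R}{n}+\eta\Big).$$

*Proof.* Divide the offering times of the complete plan by $1+\eta$, and offer nothing in the remaining time. Since $p_j\le1$, the CDLP sales of $j$ lie between $c_j(1-\eta)/(1+\eta)$ and $c_j$. Hence $z\ge n(1-\eta)^2/(1+\eta)$.

Now fix a sample path of an $R$-round policy. Within round $h$, the times at which $j$ is open and all its blockers are closed form an interval, of length $e_j^h$, say. If $i$ blocks $j$, then the interval of $i$ precedes that of $j$. Truncating these intervals to lengths $y_j^h=\min\{e_j^h,p_j\}$ therefore gives a schedule whose length is that of the round. By (EC.2),
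$$\min\{\theta c_j,\Lambda_j\}\le\theta c_j\min\Big\{1,\ \sum_h\frac{e_j^h}{p_j}+\eta\Big\}\le\theta c_j\Big(\sum_h\frac{y_j^h}{p_j}+\eta\Big).$$
With (EC.1), this gives
$$\mathsf E[Z^\theta]\le\theta(1+\eta)(U_R+n\eta)+\sqrt{\theta\lambda}\sum_jr_j$$
for every $R$-round policy. Divide by $\theta z$ and let $\theta\to\infty$. $\square$

## Appendix B: Proof of Theorem 1

### B.1. The Guarantee

Let $q_j:=\mu\{S:j\in S\}$ and $q_{ja}:=\mu\{S:j\in S,\ a\in I(j,S)\}$. By additivity,
$$X_j=s\Big(v_jq_j+\sum_au_{ja}q_{ja}\Big).$$
Fix a layer $a$ and set
$$\tau_j:=\sum_{i\in B_a(j),\ i\le j}q_{ia}.$$
This is the $\mu$-probability that $S$ contains a product $i\le j$ of $B_a(j)$. Hence $q_j\le\tau_j\le1$.

Under these closing times, $j$ is the cheapest open product of $B_a(j)$ during $[\tau_j-q_{ja},\tau_j)$. Therefore
$$D_j(\tau)\ge v_j\tau_j+u_{ja}q_{ja}\ge v_jq_j+u_{ja}q_{ja}.$$
Lemma EC.1 with $R=1$ thus applies to the limits $b_j^{(a)}:=s(v_jq_j+u_{ja}q_{ja})\le X_j$. Since $\sum_ab_j^{(a)}\ge X_j$ for all $j$, some layer $a$ satisfies $\sum_jr_jb_j^{(a)}\ge z/d$. $\square$

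### B.2. The Example

For $d=1$, any MNL instance proves part (b), so let $d\ge2$.

**Products and layers.** Fix an integer $M\ge1$. A *word* is a vector $x=(x_d,\dots,x_2)\in[M]^{d-1}$. There is one product $(x,\ell)$ for each word $x$ and each *level* $\ell\in[d]$, so $n=dM^{d-1}$. Number the products in lexicographic order of their words, and within a word in order of decreasing level.

Two products share a group of layer $a$ if their words agree in $x_{a+1},\dots,x_d$. These layers are nested, and layer $a$ has $M^{d-a}$ groups. A product $j$ of level $\ell$ has
$$I_j=\{\ell\},\qquad p_j=\frac1{dM^{\ell-1}}.$$

For each $\ell$ and each of the $M^{\ell-1}$ values of $(x_\ell,\dots,x_2)$, offer all level-$\ell$ products with these coordinates for time $1/(dM^{\ell-1})$. Such an assortment has exactly one product in each group of layer $\ell$. This is a complete plan.

**Bound on schedules.** Consider a schedule of length 1. Call an active product $(x,\ell)$ *secondary* if $(x,\ell')$ is active for some $\ell'>\ell$. Each word has at most one active product that is not secondary. These products contribute at most $M^{d-1}$ to $\sum_jy_j/p_j$.

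Let $(x,\ell)$ and $(x',\ell)$, with $x<x'$, be secondary products in the same group of layer $\ell+1$. Choose an active $(x',\ell')$ with $\ell'>\ell$. Then $(x,\ell)$ blocks $(x',\ell')$, which in turn blocks $(x',\ell)$. So the intervals of the two secondary products do not overlap.

The secondary products of level $\ell$ in one group of layer $\ell+1$ therefore have total length at most 1. Over all such groups, they contribute at most $M^{d-\ell-1}\cdot dM^{\ell-1}=dM^{d-2}$ to $\sum_jy_j/p_j$. Summing over $\ell<d$ gives
$$\frac{U_1}{n}\le\frac1d+\frac{d-1}{M}.\tag{EC.3}$$

**Parameters.** Let $Q$ be a large integer, and set $r_j=Q^{j-n}$, $c_j=Q^{n-j}$, and $\lambda=v_0=Q^n$. Write $\ell(i)$ for the level of product $i$, and let $L_i:=\{j\in B_{\ell(i)}(i):j\le i\}$. Define
$$w_j(I):=\frac1Q+\sum_{i:\ j\in L_i,\ \ell(i)\in I}\frac{c_i}{p_i}.$$
Assumption 1 holds. Each term with $i\ne j$ has $i>j$, and hence $c_i/c_j\le1/Q$. Thus $w_j(I)/c_j\to\mathbb 1\{\ell(j)\in I\}/p_j$ as $Q\to\infty$. Also $W(S)=O(Q^{n-1})$, so $\lambda/(v_0+W(S))\to1$.

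It follows that (EC.2) holds with $\eta\to0$ as $Q\to\infty$. Taking first $M$ and then $Q$ large, Lemma EC.2 and (EC.3) give $\rho_1\le1/d+\varepsilon$.

**Random utility representation.** Give each list $L_i$ an exponential clock with rate $c_i/p_i$. Add the lists $\{j\}$, each with rate $1/Q$, and the no-purchase list $\{0\}$ with rate $v_0$. All clocks are independent. A customer ranks each alternative by the earliest clock among the lists that contain it, breaking ties in favor of cheaper products. This random ranking does not depend on the assortment.

Offered $S$, the customer takes the earliest list that meets $S\cup\{0\}$ and chooses its cheapest available member. A product $j\in S\cap L_i$ is the cheapest member of $S\cap L_i$ exactly when $\ell(i)\in I(j,S)$. The lists that lead to $j$ therefore have total rate $w_j(I(j,S))$, and $j$ is chosen with probability $P_{j:S}$. $\square$

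## Appendix C: Proof of Theorem 2

### C.1. The Example

Fix an integer $M\ge1$, and let $\mathbb Z_G=\{0,\dots,G-1\}$. The products are the triples
$$(g,m,x),\qquad g\in\mathbb Z_G,\quad m\in[M],\quad x=(x_2,\dots,x_d)\in\mathbb Z_G^{d-1},$$
numbered lexicographically. Layer 1 groups them by $g$, and layer $a\ge2$ groups them by $x_a$. Every product has $I_j=[d]$ and duration $p:=1/(MG^{d-1})$. Thus $n=MG^d=G/p$, and a product is blocked by every cheaper product with which it shares a group.

For each $m\in[M]$ and $x\in\mathbb Z_G^{d-1}$, offer
$$\{(g,\ m,\ x+(g,\dots,g)\bmod G):g\in\mathbb Z_G\}$$
for time $p$. These $MG^{d-1}$ assortments partition $\mathcal J$, and no two products in the same assortment share a group. They form a complete plan.

**Lemma EC.3.** *Every schedule of length $t$ for these products satisfies*
$$\sum_jy_j\le G^{1/d}\,t^{1-1/d}+\frac{2(d-1)G}{M}.$$

*Proof.* Call the set of products with a given pair $(g,m)$ a *sweep*. For $a\ge2$ and $\gamma\in\mathbb Z_G$, say that sweep $(g,m)$ *holds* $(a,\gamma)$ if there are active products $(g,m',x')$ and $(g,m'',x'')$ with
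$$m'<m<m''\qquad\text{and}\qquad x'_a=x''_a=\gamma.$$
An active product $(g,m,x)$ is *interior* if its sweep holds $(a,x_a)$ for every $a\ge2$.

*Step 1: Products that are not interior.* Suppose that $(g,m,x)$ is active and not interior. Then for some $a\ge2$, with $\gamma=x_a$, its sweep is the first or the last sweep of $g$ that contains an active product with $a$-th coordinate $\gamma$. Each triple $(g,a,\gamma)$ accounts for at most $2G^{d-2}$ such products, and there are $(d-1)G^2$ triples. The total length of these products is therefore at most $2(d-1)G^dp=2(d-1)G/M$.

*Step 2: Each sweep needs to hold many groups.* Let $T_{gm}$ be the total length of the interior products of sweep $(g,m)$. Let $n_{gm}^a$ be the number of values $\gamma$ such that this sweep holds $(a,\gamma)$. The sweep has at most $\prod_{a=2}^dn_{gm}^a$ interior products, so
$$T_{gm}\le p\prod_{a=2}^dn_{gm}^a.\tag{EC.4}$$

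*Step 3: Sweeps that hold the same group cannot overlap.* Fix $(a,\gamma)$, and let $i<j$ be active products whose sweeps both hold $(a,\gamma)$. We claim that the interval of $i$ precedes that of $j$.

If they have the same first coordinate, then $i$ blocks $j$. Otherwise their first coordinates are $g<g'$. By the definition of holding, a later sweep of $g$ than that of $i$ contains an active product $i'$ with $a$-th coordinate $\gamma$. Likewise, an earlier sweep of $g'$ than that of $j$ contains an active product $j'$ with $a$-th coordinate $\gamma$. Then $i$ blocks $i'$ through layer 1, $i'$ blocks $j'$ through layer $a$, and $j'$ blocks $j$ through layer 1. This proves the claim.

The values $T_{gm}$ of the sweeps that hold $(a,\gamma)$ thus sum to at most $t$. Summing over $\gamma$ gives
$$\sum_{g,m}T_{gm}\,n_{gm}^a\le Gt\qquad\text{for }a=2,\dots,d.\tag{EC.5}$$

*Step 4: Combining the bounds.* Multiplying (EC.4) by $T_{gm}^{d-1}$ and taking $d$-th roots gives
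$$T_{gm}\le p^{1/d}\prod_{a=2}^d(T_{gm}n_{gm}^a)^{1/d}.$$
Sum over the $GM$ sweeps, and apply Hölder's inequality with $d$ equal exponents. By (EC.5),
$$\sum_{g,m}T_{gm}\le(GMp)^{1/d}(Gt)^{(d-1)/d}=G^{1/d}\,t^{1-1/d},$$
because $GMp=G^{2-d}$. Adding the bound of Step 1 completes the proof. $\square$

*Proof of Theorem 2(b).* If $t_1+\dots+t_R=1$, then $\sum_ht_h^{1-1/d}\le R^{1/d}$ by concavity. Since $np=G$, Lemma EC.3 yields
$$\frac{U_R}{n}\le\Big(\frac{R}{G^{d-1}}\Big)^{1/d}+\frac{2R(d-1)}{M}.$$
Give each product its own flight, and set
$$c_j=1,\qquad r_j=1+\frac{j}{n\kappa},\qquad w_j(I)=\frac{\kappa^{|I|-d}}{p},\qquad\lambda=v_0=\kappa.$$
For $\kappa\ge1$ we have $W(S)\le n/p$. Hence, as $\kappa\to\infty$, $\lambda P_{j:S}\to\mathbb 1\{I(j,S)=[d]\}/p$ for all $j\in S$, and (EC.2) holds with $\eta\to0$. Take first $M$ and then $\kappa$ large, and apply Lemma EC.2. $\square$

### C.2. The Guarantee

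We split $z$ into parts and recover a fraction of each part with a separate policy. For $I\subset[d]$, let
$$p_j^I:=\mu\{S:j\in S,\ I(j,S)=I\},\qquad z_I:=s\sum_jr_jw_j(I)\,p_j^I,$$
so that $z=\sum_Iz_I$. Let $V$ be the largest limiting revenue $\lim_\theta\mathsf E[Z^\theta]/\theta$ among the finitely many policies constructed below. A one-round partitioned policy is also an $R$-round partitioned policy whose later rounds are empty.

For $I=\varnothing$, apply Lemma EC.1 with one round, $\tau_j=1$, and $b_j=sw_j(\varnothing)p_j^\varnothing$. This gives $z_\varnothing\le V$.

Now fix $I$ with $k:=|I|\ge1$. Set $I_j=I$ and $p_j=p_j^I$, and consider only the groups of the layers in $I$. Suppose that we have one schedule of length 1, or $R$ schedules of length $1/R$, with $\sum_hy_j^h\le p_j$ for all $j$. Then Lemma EC.1 applies to $b_j^h=sw_j(I)y_j^h$ and gives limiting revenue
$$s\sum_jr_jw_j(I)\sum_hy_j^h.\tag{EC.6}$$
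If the schedules are random, some realization attains at least the expectation of (EC.6).

Define the *load* of a set $C$ of products by $p(C):=\sum_{j\in C}p_j$. The events $\{j\in S,\ I(j,S)=I\}$ are disjoint for distinct products of one group. Hence each group has load at most 1, and $p(\mathcal J)\le G$.

If $k=1$, schedule the products of each group consecutively in fare order, with their full durations. This gives $z_I\le V$.

Let $k\ge2$. A *cell* is a nonempty intersection of $k$ groups, one from each layer in $I$. The cells partition $\mathcal J$. Put $\beta:=G^{-1/4}$, and call a cell *heavy* if its load is at least $\beta$ and *light* otherwise. Split $z_I=z_I^{\rm heavy}+z_I^{\rm light}$ accordingly.

**Heavy cells.** Draw $S$ from $\mu$, and select each heavy cell that contains a product $j\in S$ with $I(j,S)=I$. A heavy cell $C$ is selected with probability $p(C)\ge\beta$. Two selected cells cannot share a group, since each would contain the cheapest product of $S$ in that group.

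Schedule the products of each selected cell consecutively in fare order, with their full durations. This is a schedule of length 1, and therefore
$$z_I^{\rm heavy}\le G^{1/4}\,V.\tag{EC.7}$$

**Light cells.** Let
$$K:=\lceil(GR)^{1/k}\rceil,\qquad q:=K^{1-k},\qquad\zeta:=\beta+k/K.$$
Independently for each round, give every group an independent uniform color from $[K]$. A light cell is *selected* if its $k$ groups have the same color, which happens with probability $q$. Selected cells of different colors share no group.

For each color, let $H$ be the total load of the selected cells of that color. Schedule their products consecutively in fare order, with lengths $p_j/\max\{1,RH\}$. Together, the colors give a schedule of length $1/R$. Finally, delete each product from all rounds after the first one in which its cell is selected. The results are still schedules, and $\sum_hy_j^h\le p_j$.

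We show that the shortening of the intervals loses little. Fix a round and a light cell $C$, and condition on all groups of $C$ having a given color. Write the load of that color as $H=H'+H''$, where $H'$ comes from the cells that share no group with $C$.

The cells other than $C$ that share a group with $C$ have total load at most $k$. Each of them has a group whose color is not fixed by the conditioning, so it contributes with probability at most $1/K$. Since $p(C)<\beta$, we get $\mathsf E[H'']\le\zeta$.

The variable $H'$ is unaffected by the conditioning. Each eligible cell contributes to it with probability $K^{-k}$, so $\mathsf E[H']\le GK^{-k}\le1/R$. Contributions of cells with no common group are independent. Two distinct cells involve at least $k+1$ groups, so both contribute with probability at most $K^{-k-1}$. Therefore
$$\operatorname{Var}(H')\le\sum_{C'\text{ light}}p(C')\big(\beta K^{-k}+kK^{-k-1}\big)\le GK^{-k}\zeta\le\zeta.$$
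It follows that, under the conditioning,
$$\mathsf E[(RH-1)^+]\le R\,\mathsf E\big|H'-\mathsf E[H']\big|+R\,\mathsf E[H'']\le R(\sqrt\zeta+\zeta).$$

We have $1/\max\{1,u\}\ge1-(u-1)^+$ for $u\ge0$. Round $h$ is the first to select $C$ with probability $q(1-q)^{h-1}\ge q(1-Rq)$, and earlier rounds are independent of the colors in round $h$. Hence, for $G$ large in terms of $d$ and $R$, every product $j$ of a light cell satisfies
$$\mathsf E\Big[\sum_hy_j^h\Big]\ \ge\ Rq\,(1-Rq)\big(1-R(\sqrt\zeta+\zeta)\big)\,p_j.$$
As $G\to\infty$, we have $\zeta\to0$, $Rq\to0$, and $Rq=(1-o(1))(R/G^{k-1})^{1/k}$. By (EC.6),
$$z_I^{\rm light}\le(1+o(1))\Big(\frac{G^{k-1}}{R}\Big)^{1/k}V.\tag{EC.8}$$

*Proof of Theorem 2(a).* Add the bounds for the $2^d$ sets $I$. Apart from the light part of $I=[d]$, each bound has a coefficient equal to 1, equal to $G^{1/4}$, or of order $G^{1-1/k}$ with $2\le k<d$. Since $d\ge2$, all these coefficients are $o(G^{1-1/d})$. Thus
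$$z\le(1+o(1))\Big(\frac{G^{d-1}}{R}\Big)^{1/d}V,$$
where the error term depends only on $d$, $R$, and $G$. $\square$
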